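# Aggregated estimating equation estimation when the equation is chosen after the data are discarded

Claude

*Autonomous unpublished manuscript*

Divide-and-conquer methods compress each cell of a massive data set for one estimating equation (EE), fixed beforehand. We determine how much must be stored when the equation, and the cells to which it applies, are named only after the raw data are gone. Each of $K$ cells holds $n$ independent records from its own density on $[0,1]^d$, of Hölder smoothness $s>0$. Here $K$ is at most polynomial in $n$, and $N=nK$. The score has $L^2$ smoothness $t>0$ in the record, which allows jumps when $t\le 1/2$. For known $s,t$ and separately compressed cells, the critical number of bits per cell is

$$n^{d/(d+2s+2t)}+\Big(\min\Big\{N^{d/(2s+2t)},\ \frac n{\log n}\Big\}\Big)^{1-2t/d}.$$

With storage of any larger order, each regular EE estimator that is chosen independently of the data and the summaries is recovered to within a vanishing fraction of its standard error. With storage of any smaller order, no scheme retains even the parametric rate for all such equations. Interaction among the cells does not help if the bits exchanged count toward the budget. The critical size is smaller by a power of $n$ than what data squashing requires.

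Keywords and phrases: Estimating equation, Data compression, Aggregation, Data cube, Data squashing, Lower bound.

## 1. INTRODUCTION

A data warehouse replaces raw records by summaries and answers later queries from the summaries alone. Lin and Xi [16] showed how to do this for nonlinear estimating equations. Their aggregated EE (AEE) estimator keeps a local root and a derivative matrix in each of $K$ cells of size $n$. It is asymptotically equivalent to the raw-data estimator when the cells share one parameter and $K=O(n^\gamma)$ with $\gamma<1/3$. Later work allowed more cells, through sharper analysis and bias correction [21], further rounds of communication [14], or multiresolution messages [18].

All these methods need the equation at the time of compression. An analyst who later wants another link function, a robust loss or a different set of covariates is not covered. Data squashing [6, 17] was designed for such reuse. It replaces the data by a small set of weighted points. In their closing discussion, Lin and Xi raise two objections to it: it has no general guarantee for EE estimators, and good points depend on a model that may be unavailable.

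Behind these objections lies a more basic question. How many bits of a data set must be kept so that an equation chosen afterwards can be solved without statistical loss?

We find the exact order of this quantity for smoothness classes of densities and scores. It is the expression in the abstract, with no logarithmic gap. The cells may have different distributions, and their number may grow as any fixed power of $n$. The guarantee is for each query separately, under standard regularity conditions. There are three regimes.

1. In the first, the cost is that of sketching each cell's density. It does not depend on $K$.
2. In the second, the summary must preserve features that are too faint to be estimated within a cell. A later query may add many of them with the right signs. The cost per cell grows with $K$, even when all cells have the same distribution.
3. In the third, the cost stops growing, at $(n/\log n)^{1-2t/d}$. We attain this bound by storing the locations of accidental clusters of records.

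To our knowledge, neither this threshold nor its regimes have been identified before.

Section 2 reviews two existing approaches. Section 3 constructs the estimator, and Section 4 gives its asymptotic properties. Section 5 contains the matching lower bound. Section 6 describes the consequences for data cubes, and Section 7 discusses limitations and the origins of the ideas used. The proofs are collected in the Appendix.

## 2. SQUASHING AND SERIES AGGREGATION

Cell $k$ holds records $z_{k1},\dots,z_{kn}\in[0,1]^d$. A *query* consists of a nonempty set $S\subset\{1,\dots,K\}$ and a score $\psi(z,\beta)\in\mathbb R^p$, with $\beta\in\Theta=[-1,1]^p$. Put $N_S=n|S|$. The raw-data estimator $\hat\beta_S$ is an exact or approximate root of

$$\hat\Psi(\beta)=N_S^{-1}\sum_{k\in S}\sum_{i=1}^n\psi(z_{ki},\beta).$$

Fix $s,t>0$, $L\ge2$ and $\gamma\ge0$, and write

$$a=s/d,\qquad b=t/d,\qquad \rho=a+b.$$

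Constants $c,C$ depend only on $d,p,s,t,L,\gamma$. Constants $C_\delta$ may also depend on an accuracy parameter $\delta$. Limits are taken as $n\to\infty$.

Let $\mathcal H^s(L)$ be the Hölder ball on $[0,1]^d$. Its members have derivatives of order at most $\lceil s\rceil-1$ bounded by $L$, and their highest such derivatives are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

At level $j\ge0$, divide $[0,1]^d$ into $M_j=2^{jd}$ dyadic *boxes*. Let $V_j$ consist of the functions that are polynomials of degree at most $\lceil\max(s,t)\rceil$ on each box. Let $\Pi_j$ be the orthogonal projection onto $V_j$ in $L^2(dz)$. We measure the regularity of a score by

$$\|f\|_{(t)}=\max\Big\{\|f\|_2,\ \sup_{j\ge0}2^{jt}\|f-\Pi_jf\|_2\Big\}.$$

This norm is bounded on $\mathcal H^t(L)$. The boxes cut by a hyperplane have total volume $O(2^{-j})$. Hence the quantile regression score has finite norm for $t=1/2$, and Huber's score has finite norm for $t=3/2$.

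Let $\Phi_0$ be an orthonormal basis of $V_0$. For $j\ge1$, let $\Phi_j$ be an orthonormal basis of $V_j\ominus V_{j-1}$ whose members are each supported on one box of level $j-1$. Then $|\Phi_j|\le CM_j$. Suppose that $q\in\mathcal H^s(L)$ and $\|f\|_{(t)}\le1$. Taylor's theorem and orthogonality to polynomials give

$$\max_{\phi\in\Phi_j}\Big|\int\phi q\Big|\le CM_j^{-a-1/2},\qquad \|q-\Pi_jq\|_2\le CM_j^{-a},\qquad \sum_{\phi\in\Phi_j}\Big(\int f\phi\Big)^2\le CM_j^{-2b}. \tag{1}$$

**Squashing.** A squashed cell with $m$ points evaluates a score at only $m$ places. By Bakhvalov's bound [2], any such randomized rule makes an error of order at least $m^{-b-1/2}$ for some $f\in\mathcal H^t(L)$, even when the density is known to be uniform. Root-$n$ accuracy therefore requires at least of the order of $n^{1/(1+2b)}$ points, whatever $s$ is.

**Series.** One can instead save the sums $X_{k\phi}=\sum_i\phi(z_{ki})$ at all levels $j\le J$, and integrate the score against the resulting density estimate, in the spirit of [3]. By (1), the bias per record is

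$$\Big|\int(f-\Pi_Jf)q\Big|=\Big|\int(f-\Pi_Jf)(q-\Pi_Jq)\Big|\le CM_J^{-\rho}. \tag{2}$$

Making this $o(N^{-1/2})$ takes more than $N^{1/(2\rho)}$ coefficients per cell.

Neither approach is optimal. Define

$$\Lambda=\min\Big\{N^{1/(2\rho)},\frac n{\log n}\Big\},\qquad U=\begin{cases}\Lambda^{1-2b},&b<1/2,\\0,&b\ge1/2,\end{cases}$$

$$B_{\rm cube}=n^{1/(1+2\rho)}+U,\qquad B_{\rm iid}=K^{-1}N^{1/(1+2\rho)}+U. \tag{3}$$

The quantity $B_{\rm cube}$ has the order stated in the abstract. Since $a,b>0$ and $1-2b<1/(1+2b)$, it is smaller than both sizes above by a power of $n$.

## 3. THE DEFERRED AEE ESTIMATOR

Fix $\delta\in(0,1)$. Call the problem *saturated* if $b<1/2$ and $N^{1/(2\rho)}>n/\log n$. Let $J$ be the least level such that

$$M_J\ge\begin{cases}n/\log n&\text{in the saturated case},\\ (N/\delta^2)^{1/(2\rho)}&\text{otherwise.}\end{cases}$$

The summary of cell $k$ will define a linear functional $T_k=T_k'+T_k''$ that approximates $f\mapsto\sum_if(z_{ki})$. Different cells use independent random numbers.

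### 3.1 Coefficients

Let $j_0$ be the least level with $M_{j_0}\ge n^{1/(1+2\rho)}$. For $0\le j\le J$, put

$$w_j=(1+|j-j_0|)^{-2}+(1+J-j)^{-2},\qquad D_j=\delta^2nM_j^{2b}w_j^2,\qquad \sigma_j^2=n+n^2M_j^{-2a-1}.$$

Here $\sigma_j^2$ bounds the order of the second moment of a coefficient at level $j$, and $D_j$ is the squared error that we allow in it.

If $D_j\le\sigma_j^2$, round each $X_{k\phi}$, $\phi\in\Phi_j$, randomly and without bias to a multiple of $D_j^{1/2}$. Otherwise keep each coefficient with probability about $\sigma_j^2/D_j$, round it to a multiple of $\sigma_j$, and divide by the probability. Lemma A.1 gives the details. Denote the decoded values by $\tilde X_{k\phi}$, and set

$$T_k'(f)=\sum_{j\le J}\sum_{\phi\in\Phi_j}\tilde X_{k\phi}\int f\phi .$$

### 3.2 Clusters

Outside the saturated case, set $T_k''=0$. In the saturated case, $T_k''$ accounts for the remainder $g=f-\Pi_Jf$.

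The idea is as follows. A sampled record falls in a box with probability proportional to the local density. A sampled cluster of $\kappa$ records falls there with probability proportional to the $\kappa$th power of that density. Both have addresses of the same length, but the second responds $\kappa$ times as strongly to a small change in the density.

We suppress the index $k$. Put

$$\tau=\tfrac12\min(t,1),\qquad m_*=\lfloor\sqrt{\log n}\rfloor,\qquad n'=\lfloor n/2\rfloor.$$

An integer $r$ and a number $\varepsilon>0$, depending only on $d,s,t,L,\gamma$, are fixed in the proof of Lemma A.2.

In a working copy of the cell, replace each record independently, with probability $1/2$, by a uniform point. If the cell has density $q$, the copy has density $u=(1+q)/2\in[1/2,L]$. Use its first $n'$ points to form a histogram at the least level that has at least $n^{(1-2b)/4}$ boxes, and store the counts. Let $\hat u$ be this histogram density, clipped to $[1/2,L]$.

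For $1\le m\le m_*$, put

$$\kappa_m=\Big\lfloor\frac{\varepsilon\log n}{m}\Big\rfloor,\qquad \lambda_m=\frac{2^{-\tau m}U}{\delta^2M_{J+m}\log n}.$$

For a box $Q$ of level $J+m$, let $\hat\pi_Q=\int_Q\hat u$. Let $x_Q$ be the number of the next $n'$ points of the copy that lie in $Q$. With $(x)_\nu=x(x-1)\cdots(x-\nu+1)$, define

$$Y_{Ql}=\frac{(x_Q)_{l\kappa_m}}{(n')_{l\kappa_m}\,\hat\pi_Q^{\,l\kappa_m}},\qquad \bar Y_{Ql}=\min(Y_{Ql},n^{b/4}),\qquad l=1,\dots,r.$$

Draw independent Bernoulli variables $I_{Ql}$ with means $\lambda_m\bar Y_{Ql}$. These means are below one for large $n$. Store the pairs $(Q,l)$ with $I_{Ql}=1$.

Let $\sum_{l=0}^r\alpha_{ml}y^l$ be the Taylor polynomial of degree $r$ of $y^{1/\kappa_m}$ at $y=1$. The ratio $v_Q=\hat\pi_Q^{-1}\int_Qu$ is estimated by

$$\tilde v_Q=\alpha_{m0}+\lambda_m^{-1}\sum_{l=1}^r\alpha_{ml}I_{Ql}.$$

Finally, put $n_0=\lceil U/\log n\rceil$ and $J_*=J+\lceil\tau^{-1}(\gamma+2)\log_2n\rceil$. Store the level-$J_*$ boxes of the first $n_0$ original records.

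Let $\mathsf A_j$ denote averaging over the boxes of level $j$. The function $g_m=\mathsf A_{J+m}g-\mathsf A_{J+m-1}g$ takes a constant value $g_m(Q)$ on each box $Q$ of level $J+m$. Set

$$T''(f)=2n\sum_{m=1}^{m_*}\sum_Qg_m(Q)\hat\pi_Q\tilde v_Q+\frac n{n_0}\sum_{i=1}^{n_0}(\mathsf A_{J_*}g-\mathsf A_{J+m_*}g)(z_i). \tag{4}$$

### 3.3 The algorithm

1. **Compression.** In each cell, store the quantities described above and discard the records. This step uses neither $\psi$ nor $S$.
2. **Aggregation.** Given a query, form $\tilde\Psi(\beta)=N_S^{-1}\sum_{k\in S}T_k(\psi(\cdot,\beta))$, one coordinate at a time.
3. **Solution.** Put $C_1=L(L\sqrt p+2)$, $C_2=2C_1+\sqrt p$ and $l_*=\lceil\log_2\sqrt{N_S}\rceil$. Start from $\beta^{(0)}=0$. For $l=1,\dots,l_*$, let $\beta^{(l)}$ minimize $\|\tilde\Psi\|$ over the points of $\Theta\cap2^{-l}\mathbb Z^p$ within distance $C_22^{-l}$ of $\beta^{(l-1)}$. With $\beta^*=\beta^{(l_*)}$, return

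$$\tilde\beta_S=\beta^*+\hat A^{-1}\tilde\Psi(\beta^*),\qquad \hat Ae_i=-2^{l_*}\{\tilde\Psi(\beta^*+2^{-l_*}e_i)-\tilde\Psi(\beta^*)\}. \tag{5}$$

Here $e_1,\dots,e_p$ are the coordinate vectors. If (5) is undefined, return $\beta^*$. We call $\tilde\beta_S$ the *deferred AEE estimator*.

## 4. ASYMPTOTIC PROPERTIES

The densities and the query may vary with $n$. The query does not depend on the records or on the random numbers used in compression. Write $\Psi(\beta)=E\hat\Psi(\beta)$. We use the following conditions.

(C1) The records are independent, those of cell $k$ have density $q_k\in\mathcal H^s(L)$, and $1\le K\le n^\gamma$.

(C2) For every $\beta\in\Theta$, each coordinate $f$ of $\psi(\cdot,\beta)$ satisfies $\|f\|_{(t)}\le L$.

(C3) There is a point $\beta_S\in[-1/2,1/2]^p$ such that

$$L^{-1}\|\beta-\beta_S\|\le\|\Psi(\beta)\|\le L\|\beta-\beta_S\|,\qquad\beta\in\Theta.$$

There are also matrices $A=A_n$ such that, along every nonrandom sequence with $\beta-\beta_S\to0$,

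$$\Psi(\beta)=-A(\beta-\beta_S)+o(\|\beta-\beta_S\|),\qquad \int\|\psi(z,\beta)-\psi(z,\beta_S)\|^2dz\to0.$$

(C4) $\hat\beta_S=\beta_S+A^{-1}\hat\Psi(\beta_S)+o_p(N_S^{-1/2})$.

The exponent $\gamma$ in (C1) is arbitrary. Condition (C3) concerns only the pooled equation, so the cells need not share a parameter and the model need not be correct. Condition (C4) is the usual Bahadur representation of the raw-data estimator; see [11]. The score itself need not be monotone or continuous.

**Theorem 4.1.** *Assume* (C1) *and fix $\delta\in(0,1)$. There is an $n_\delta$, not depending on the densities, such that the following holds for $n\ge n_\delta$. The summary of each cell has expected length at most $C_\delta B_{\rm cube}$ bits. For every $S$ and every $f$ with $\|f\|_{(t)}\le1$,*

$$E\Big[\sum_{k\in S}\Big\{T_k(f)-\sum_{i=1}^nf(z_{ki})\Big\}\Big]^2\le C\delta^2N_S. \tag{6}$$

We say that a scheme *uses $B$ bits per cell* if its total length is at most $KB$ with probability tending to one, uniformly over the densities allowed.

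**Theorem 4.2.** *Suppose that $B/B_{\rm cube}\to\infty$, and let $\delta=\delta_n\to0$ sufficiently slowly. Then the scheme uses $B$ bits per cell. For every sequence of densities and queries satisfying* (C1)–(C4),

$$\sqrt{N_S}\,\|\tilde\beta_S-\hat\beta_S\|\to0\quad\text{in probability}. \tag{7}$$

The choice of $\delta_n$ does not depend on the densities or the query. By (7), $\sqrt{N_S}(\tilde\beta_S-\beta_S)$ inherits any limit law of $\sqrt{N_S}(\hat\beta_S-\beta_S)$.

In the classical divide-and-conquer problem, $q_1=\dots=q_K$ and the only set queried is $S=\{1,\dots,K\}$. We call this the *homogeneous problem*. The cells can then share the first cost in $B_{\rm cube}$.

**Theorem 4.3.** *Consider the homogeneous problem. Suppose that either $t<d/2$ and $B/B_{\rm iid}\to\infty$, or $t\ge d/2$ and $B/(B_{\rm iid}+\log^6n)\to\infty$. Then there is a scheme that compresses the cells separately, uses $B$ bits per cell, and satisfies* (7) *under* (C1)–(C4).

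## 5. THE STORAGE LOWER BOUND

The lower bound covers a wider class of schemes. In a *board scheme*, the cells write bits on a common board and may use shared and private randomness. The contents of the board and the shared randomness determine who writes next and when writing stops. Each bit may also depend on the writer's own records and private randomness. The query is revealed afterwards. The answer $\check\beta_S$ is any function of the query, the board and the shared randomness. Only the bits on the board are counted.

Separate compression of the cells is a special case. When $K=1$, every compression method is included.

**Theorem 5.1.** *Let $K\le n^\gamma$, and suppose that a board scheme uses $B$ bits per cell.*

(i) *If $B/B_{\rm cube}\to0$, there are densities and queries satisfying* (C1)–(C4)*, and numbers $\omega_n\to\infty$, such that*

$$\liminf_{n\to\infty}P\big(\sqrt{N_S}\,|\check\beta_S-\beta_S|\ge\omega_n\big)\ge\frac1{120}. \tag{8}$$

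(ii) *If $B/B_{\rm iid}\to0$, the same conclusion holds within the homogeneous problem.*

*In both parts one may take $p=1$ and $\psi(z,\beta)=f(z)-\beta$ with $f\in\mathcal H^t(1)$.*

For these queries $\hat\beta_S$ is a sample mean, so (8) also rules out (7). Thus the parametric rate and full asymptotic equivalence have the same storage threshold.

## 6. APPLICATIONS TO DATA CUBES

Table 1 compares the three approaches in one setting. Each row refers to the whole class of scores of regularity $t$.

*Table 1. Storage per cell for $d=4$ and $s=2$*

| $t$ | The class contains | Squashing (points) | Series (coefficients) | $B_{\rm cube}$ (bits) |
|---|---|---|---|---|
| $1/2$ | quantile scores | $n^{4/5}$ | $N^{4/5}$ | $\min\{N^{3/5},(n/\log n)^{3/4}\}$ |
| $1$ | Lipschitz scores | $n^{2/3}$ | $N^{2/3}$ | $n^{2/5}+\min\{N^{1/3},(n/\log n)^{1/2}\}$ |
| $3/2$ | Huber scores | $n^{4/7}$ | $N^{4/7}$ | $n^{4/11}$ |

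The middle row shows all three regimes. The cost is $n^{2/5}$ while $K\le n^{1/5}$. It then grows as $(nK)^{1/3}$, and stops growing when $K$ reaches $n^{1/2}(\log n)^{-3/2}$.

Splitting a homogeneous data set also has a price. In the same row, take $K=n$. The cells must then write of the order of $N^{3/4}(\log N)^{-1/2}$ bits in total, whereas the threshold for the unsplit sample is $N^{2/5}$. By Theorem 5.1(ii), further rounds of communication do not close this gap.

The upper bounds also accommodate a categorical variable with finitely many values, such as the response in logistic regression. One keeps a separate summary for each value. The proof of Theorem 4.1 uses only $\int q_k\le1$, so it applies to each sub-density in $\mathcal H^s(L)$.

## 7. CONCLUSIONS AND DISCUSSIONS

Under (C1)–(C4), $B_{\rm cube}$ is the critical storage for asymptotically lossless aggregation with a deferred equation. In the homogeneous problem the critical storage is $B_{\rm iid}$, except that for $t\ge d/2$ our bounds differ by an additive $\log^6n$.

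The dimension is fixed, and $s$, $t$ and $L$ are treated as known. We do not cover queries selected by inspecting the summaries, and we do not bound the time needed to evaluate the integrals in a query. The necessity of the term $U$ is proved for board schemes. When $K>1$, it is not claimed for a compressor that reads the raw data of all cells at no cost.

Several lines of work are closely related. Zhu and Lafferty [22] determine the bits needed to estimate a Sobolev function in white noise under $L^2$ loss. Our criterion differs because the target is revealed after compression, and this produces the term $U$. Discrepancy and thinning methods [15, 5] give small point sets for particular function classes, but for a whole Hölder class they remain subject to Bakhvalov's bound. Gopalan et al. [8] study the communication needed to estimate an expectation when the parties hold arbitrary distributions. In our problem the density is smooth and is seen only through a sample, and the phase transitions come from the interplay of these two facts.

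The proofs draw on known ideas. Unbiased rounding of wavelet coefficients appears in [7]. The cluster step is related to the reporting of extreme observations in [10], and to the estimation of polynomials by factorial moments in [13, 20]. The grid in (5) is Le Cam's discretization device; see [19, Section 5.7]. Strong data processing inequalities were applied to correlation estimation in [9], and their tensorization goes back to [1]. Lemma A.4 is Jayram's inequality [12], in the form used for distributed estimation by Braverman et al. [4].

## APPENDIX A. PROOFS

The upper bounds rest on two lemmas.

**Lemma A.1.** *Let $\sigma,D>0$ be given, and let $X$ be a random vector in $\mathbb R^m$ with $EX_i^2\le C\sigma^2$ for all $i$. There is a randomized prefix code of expected length at most $C\{m\log(1+\sigma^2/D)+\log(2m)\}$ whose decoded value satisfies $E(\tilde X\mid X)=X$ and $E\langle\tilde X-X,v\rangle^2\le CD\|v\|^2$ for every fixed $v$.*

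*Proof.* An integer $y$ can be written in a prefix code with $C\log(2+|y|)$ bits. If $D\le\sigma^2$, round the coordinates independently and without bias to adjacent multiples of $\sqrt D$. Each error has conditional variance at most $D$, and Jensen's inequality bounds the length.

If $D>\sigma^2$, take a prime $P\in[m,2m]$. Draw and store two independent uniform residues $y_1,y_2$ modulo $P$. Keep coordinate $i$ if

$$(y_1i+y_2\bmod P)<\lceil P\sigma^2/D\rceil.$$

These events are pairwise independent, with common probability $\pi\in[\sigma^2/D,\sigma^2/D+1/P]$. Round the kept coordinates independently and without bias to multiples of $\sigma$. Decode by dividing these values by $\pi$ and setting the other coordinates to zero.

Given $X$, the errors are centered and uncorrelated. Each has second moment at most $C\sigma^2/\pi\le CD$. The expected length is at most $C\{\pi m+\log(2m)\}$. □

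**Lemma A.2.** *In the saturated case, $r$ and $\varepsilon$ can be chosen so that the following holds for large $n$, uniformly over densities $q\in\mathcal H^s(L)$. The quantities stored in Section 3.2 have expected length at most $C_\delta U$. For $\|f\|_{(t)}\le1$, the error $\Delta=T''(f)-n\int gq$ satisfies*

$$|E\Delta|\le n^{-\gamma},\qquad E\Delta^2\le C\delta^2n.$$

*Proof.* Here $\Lambda=n/\log n\le M_J\le2^d\Lambda$. Also $n^{-2}\le\lambda_m\le n^{-b}$ for large $n$.

*Step 1: the remainder.* Write $g=\sum_{i>J}f_i$, where $f_i=(\Pi_i-\Pi_{i-1})f$ and $\|f_i\|_2\le C2^{-it}$. Poincaré's inequality and the equivalence of norms on polynomials of bounded degree give

$$\|f_i-\mathsf A_jf_i\|_2\le C\min(1,2^{i-j})\|f_i\|_2\le C2^{\tau(i-j)}2^{-it}.$$

Since $\tau<t$, summing over $i>J$ gives, for every $m\ge1$,

$$\|g-\mathsf A_{J+m}g\|_2+\|g_m\|_2\le C\Lambda^{-b}2^{-\tau m}. \tag{9}$$

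We have $\mathsf A_Jg=0$ and $\int g_m=0$. In particular,

$$\int g_mq=2\int g_mu=2\sum_Qg_m(Q)\hat\pi_Qv_Q. \tag{10}$$

*Step 2: the histogram.* The histogram has at most $Cn^{1/4}$ boxes, and its bias is at most $Cn^{-(1-2b)\min(s,1)/(4d)}$. By Hoeffding's inequality, there is a constant $\varepsilon_0>0$ such that

$$\|\hat u-u\|_\infty\le n^{-\varepsilon_0} \tag{11}$$

outside an event of probability at most $\exp(-cn^{1/4})$.

The first term of (4) and the stored length are always bounded by a fixed power of $n$. The exceptional event therefore contributes less than any negative power of $n$ to the expected length, and to the bias and second moment of that term. In Steps 3 and 4 we condition on a histogram satisfying (11). The counts $x_Q$ are independent of it.

*Step 3: bias.* Fix $r$ with $(r+1)\varepsilon_0/2\ge\gamma+2$, and require $\varepsilon\le1/r$. Put $\nu=l\kappa_m\le\log n$ and $\pi_Q=\int_Qu$. By (11), $|v_Q-1|\le2n^{-\varepsilon_0}$. For large $n$, therefore,

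$$EY_{Ql}=v_Q^{\nu}\le2,\qquad |v_Q^{\kappa_m}-1|\le n^{-\varepsilon_0/2}. \tag{12}$$

Weighting the binomial law by $(x_Q)_\nu$ gives

$$E\big[Y_{Ql}1\{Y_{Ql}>n^{b/4}\}\big]=v_Q^\nu\,P'(Y_{Ql}>n^{b/4}),$$

where under $P'$ the count $x_Q$ has the law of $\nu+{\rm Bin}(n'-\nu,\pi_Q)$.

We have $n'\pi_Q\le L\log n$. By Chernoff's bound, $x_Q\le C\log n$ with $P'$-probability at least $1-n^{-\gamma-2}$. Moreover $n'\hat\pi_Q\ge c2^{-dm}\log n$. On the event just described,

$$Y_{Ql}\le\Big(\frac{x_Q}{n'\hat\pi_Q}\Big)^{\nu}\le(C2^{dm})^{r\kappa_m}\le n^{C'r\varepsilon},$$

where $C'$ does not depend on $r$ or $\varepsilon$. Fix $\varepsilon$ so small that $C'r\varepsilon\le b/4$. Then $|E\bar Y_{Ql}-v_Q^\nu|\le2n^{-\gamma-2}$.

For $i\ge1$, the binomial coefficient $\binom{1/\kappa_m}{i}$ has absolute value at most $1/\kappa_m$. Hence

$$|\alpha_{m0}|\le C,\qquad |\alpha_{ml}|\le C/\kappa_m\quad(l\ge1), \tag{13}$$

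and the Taylor remainder is at most $2|y-1|^{r+1}$ when $|y-1|\le1/2$. Take $y=v_Q^{\kappa_m}$ and use (12). This gives $|E\tilde v_Q-v_Q|\le Cn^{-\gamma-2}$.

Put $Z_m=\sum_Qg_m(Q)\hat\pi_Q\tilde v_Q$. By (9) and (10),

$$\Big|E\Big(2n\sum_mZ_m\Big)-n\int(\mathsf A_{J+m_*}g)\,q\Big|\le Cn^{-\gamma-1}. \tag{14}$$

*Step 4: variance.* Write $M=M_{J+m}$. Then $\pi_Q,\hat\pi_Q\le L/M$ and $\sum_Qg_m(Q)^2=M\|g_m\|_2^2$. The $I_{Ql}$ are independent given the counts, so (12) and (13) give

$$E\,{\rm Var}(Z_m\mid\text{counts})\le\frac{C\|g_m\|_2^2}{\kappa_m^2M\lambda_m}. \tag{15}$$

Moving one point from $Q$ to $Q'$ changes $E(Z_m\mid\text{counts})$ by at most

$$\frac{Cn^{b/4}}{\kappa_mM}\big(|g_m(Q)|+|g_m(Q')|\big).$$

By the Efron–Stein inequality, the variance of this conditional mean is at most $Cn^{1+b/2}\|g_m\|_2^2/(\kappa_mM)^2$. Since $n/M\le\log n$ and $\lambda_m\le n^{-b}$, it also obeys the bound in (15).

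Now insert (9), the definition of $\lambda_m$, and the bound $\kappa_m\ge\varepsilon\log n/(2m)$. We obtain

$${\rm Var}(Z_m)\le C\delta^2m^22^{-\tau m}\frac{\Lambda^{-2b}}{U\log n}=\frac{C\delta^2m^22^{-\tau m}}n.$$

Minkowski's inequality gives ${\rm Var}(2n\sum_mZ_m)\le C\delta^2n$.

*Step 5: the subsample.* By (9), the mean of the last term of (4) differs from $n\int(g-\mathsf A_{J+m_*}g)q$ by at most $Cn^{-\gamma-1}$. Its variance is at most

$$\frac{Cn^2}{n_0}\Lambda^{-2b}2^{-2\tau m_*}\le Cn(\log n)^22^{-2\tau m_*}=o(n).$$

Together with (14), Step 4 and Minkowski's inequality, this proves both error bounds.

*Step 6: length.* The histogram takes $O(n^{(1-2b)/4}\log n)=o(U)$ bits, and the subsample takes $O(U)$ bits. By (12), the expected number of stored pairs is at most

$$2r\sum_mM_{J+m}\lambda_m+o(1)\le\frac{CU}{\delta^2\log n}.$$

Each pair takes $O(\log n)$ bits. □

*Proof of Theorem 4.1.* For $\phi\in\Phi_j$ we have ${\rm Var}(X_{k\phi})\le Ln$, so $EX_{k\phi}^2\le C\sigma_j^2$ by (1). Apply Lemma A.1 at each level and use $\log(1+x+y)\le x+\log(1+y)$. The coefficients of one cell take an expected number of bits that is at most a constant times

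$$\sum_{j\le J}\frac{M_j^{1-2b}}{\delta^2w_j^2}+\sum_{j\le J}M_j\log\Big(1+\frac{nM_j^{-2\rho-1}}{\delta^2w_j^2}\Big)+(J+1)^2. \tag{16}$$

In the first sum, use $w_j\ge(1+J-j)^{-2}$. This sum is at most $C_\delta M_J^{1-2b}\le C_\delta U$ if $b<1/2$, and at most $C_\delta\log^5n$ otherwise.

In the second sum, use $w_j\ge(1+|j-j_0|)^{-2}$ and $n\le M_{j_0}^{2\rho+1}$. A term with $j\le j_0$ is at most $C_\delta M_j(1+j_0-j)$. A term with $j>j_0$ is at most

$$C_\delta M_{j_0}2^{-2\rho d(j-j_0)}(1+j-j_0)^4.$$

This sum is therefore at most $C_\delta M_{j_0}$. Together with Lemma A.2, this proves the bound on the length.

Write the error of cell $k$ as $e_k'+e_k''$, where

$$e_k'=T_k'(f)-\sum_i(\Pi_Jf)(z_{ki}),\qquad e_k''=T_k''(f)-\sum_ig(z_{ki}).$$

By Lemma A.1 and (1), $Ee_k'=0$ and

$$\{E(e_k')^2\}^{1/2}\le C\sum_jD_j^{1/2}M_j^{-b}=C\delta\sqrt n\sum_jw_j\le C\delta\sqrt n.$$

The variance of $\sum_ig(z_{ki})$ is at most $LnM_J^{-2b}=o(n)$. Use (2) in the unsaturated case and Lemma A.2 in the saturated case. For large $n$, both give

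$$|Ee_k''|\le C\delta\sqrt{n/K},\qquad E(e_k'')^2\le C\delta^2n. \tag{17}$$

The cells are independent. Hence the left side of (6) is at most $C\delta^2n(|S|+|S|^2/K)\le C\delta^2N_S$. □

*Proof of Theorem 4.2.* Let $\delta_n\to0$ so slowly that $n\ge n_{\delta_n}$ eventually and $C_{\delta_n}B_{\rm cube}/B\to0$. Markov's inequality gives the storage claim. By (6) and (C2),

$$\sup_\beta E\|\tilde\Psi(\beta)-\hat\Psi(\beta)\|^2=o(N_S^{-1}),\qquad \sup_\beta E\|\tilde\Psi(\beta)-\Psi(\beta)\|^2\le C/N_S. \tag{18}$$

Let $\mathcal E_l$ be the event that $\|\tilde\Psi-\Psi\|\le2^{-l}$ at every point of $\Theta\cap2^{-l}\mathbb Z^p$ within distance $(2C_1+C_2)2^{-l}$ of $\beta_S$. These points are nonrandom and their number is bounded. Thus $P(\mathcal E_l^c)\le C4^l/N_S$.

We claim that $\|\beta^{(l)}-\beta_S\|\le C_12^{-l}$ on $\mathcal E_1\cap\dots\cap\mathcal E_l$. This is clear for $l=0$. If it holds for $l-1$, then $\mathcal E_l$ covers all candidates at step $l$, and the grid point nearest to $\beta_S$ is a candidate. Therefore $\|\Psi(\beta^{(l)})\|\le(L\sqrt p+2)2^{-l}$, and (C3) proves the claim.

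The steps after step $l$ move the iterate by at most $C_22^{-l}$ in total. Taking $l=l_*-m$ gives

$$P\big\{\|\beta^*-\beta_S\|>(C_1+C_2)2^{m-l_*}\big\}\le C4^{-m}. \tag{19}$$

Along any nonrandom sequence $\beta=\beta_S+O(N_S^{-1/2})$, the variable $\hat\Psi(\beta)-\hat\Psi(\beta_S)-\Psi(\beta)$ is centered. By (C3) and $q_k\le L$, its second moment is $o(N_S^{-1})$. Together with (18), this gives

$$\tilde\Psi(\beta)=\hat\Psi(\beta_S)-A(\beta-\beta_S)+o_p(N_S^{-1/2}). \tag{20}$$

For fixed $m$, outside the event in (19), all points used in (5) lie in a nonrandom set of bounded cardinality within $O(N_S^{-1/2})$ of $\beta_S$. Since $m$ is arbitrary, (20) holds at these random points too. It follows that $\hat A=A+o_p(1)$.

By (C3), $A$ and $A^{-1}$ are bounded for large $n$. Substituting (20) in (5) gives

$$\tilde\beta_S=\beta_S+A^{-1}\hat\Psi(\beta_S)+o_p(N_S^{-1/2}),$$

and (C4) yields (7). □

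*Proof of Theorem 4.3.* Keep $T_k''$ unchanged. Redefine $j_0$ as the least level with $M_{j_0}\ge N^{1/(1+2\rho)}$, and define $w_j$ and $D_j$ accordingly. Put

$$K_j=\min\{K,\lceil Kn/D_j\rceil\},\qquad D_j'=K_jD_j/K.$$

Only the first $K_j$ cells encode level $j$. They use Lemma A.1 with $D=D_j'$, and their decoded coefficients are multiplied by $K/K_j$.

Let $f_j$ be the level-$j$ component of $f$. At this level the total coding error has second moment at most $CKD_j\|f_j\|_2^2$. The error from using only $K_j$ cells is centered, because the densities agree. Its variance is at most

$$(K^2/K_j-K)\,Ln\|f_j\|_2^2\le LKD_j\|f_j\|_2^2.$$

Both bounds are at most $C\delta^2Nw_j^2$. Minkowski's inequality and (17) now give (6) for the full set $S$.

It remains to bound the total length. The additive logarithmic terms in Lemma A.1 contribute at most $C_\delta K\log^2n$. A level with $K_j=1$ contributes at most a constant times

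$$\frac{KM_j^{1-2b}}{\delta^2w_j^2}+M_j\log\Big(1+\frac{NM_j^{-2\rho-1}}{\delta^2w_j^2}\Big).$$

These terms are summed as in (16).

If $K_j\ge2$, then $K_j\le2Kn/D_j$ and $D_j'\ge\min(D_j,n)$. Such a level contributes at most a constant times

$$\frac{KM_j^{1-2b}}{\delta^2w_j^2}\log\Big(1+\frac{\sigma_j^2}{\min(D_j,n)}\Big). \tag{21}$$

The logarithm is always at most $C_\delta\log n$. For $b\ge1/2$, the sum of (21) is therefore at most $C_\delta K\log^6n$.

Now let $b<1/2$. When $M_j\ge n^{1/(1+2a)}$, we have $\sigma_j^2\le2n$, and $D_j\ge n$ for large $n$. These levels contribute at most $C_\delta KU$. The other levels contribute at most $C_\delta Kn^{(1-2b)/(1+2a)}\log^6n$. This is $o(KU)$, because $a>0$ and $2\rho<1+2a$.

The expected total length is thus at most $C_\delta KB_{\rm iid}$ if $b<1/2$, and at most $C_\delta K(B_{\rm iid}+\log^6n)$ otherwise. The proof of Theorem 4.2 now applies. □

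The lower bound needs two further lemmas. Information is measured in nats, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $H^2$ is at most the Kullback–Leibler divergence.

Fix a nonzero smooth function $h$, compactly supported in $(0,1)^d$, with $|h|\le1$ and $\int h=0$.

**Lemma A.3.** *Let $\xi$ be a uniform sign and let $0<\eta\le1/2$. Given $\xi$, let $X$ consist of $m$ independent points with density $1+\xi\eta h$. If $\xi\to X\to V$ is a Markov chain, then $I(\xi;V)\le Cm\eta^2I(X;V)$.*

*Proof.* The case $m=0$ is trivial, and the case $m\eta^2\ge1$ follows from data processing. Otherwise put

$$G=E(\xi\mid X)=\tanh\Big(\sum_{i=1}^m{\rm artanh}\{\eta h(X_i)\}\Big).$$

Given $\xi$, the summands are independent, are bounded by $2\eta$, and have mean $O(\eta^2)$. Since $|\tanh y|\le|y|$ and $m\eta^2\le\eta\sqrt m$, Hoeffding's inequality shows that $G$ has sub-Gaussian norm at most $C\eta\sqrt m$. Also $EG=0$. Hence $Ee^{yG}\le\exp(Cy^2m\eta^2)$ for all real $y$.

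The variational formula for relative entropy now gives

$$\{E(G\mid V)\}^2\le Cm\eta^2\,{\rm KL}(P_{X\mid V}\,\|\,P_X).$$

Relative entropy is at most the $\chi^2$ divergence, so

$$I(\xi;V)\le E\{E(\xi\mid V)\}^2=E\{E(G\mid V)\}^2.$$

Combining the last two displays proves the lemma. □

**Lemma A.4** ([12, 4]). *Fix the shared randomness of a board scheme of bounded length. Let the cells be independent, with two possible laws $\mu_k^0,\mu_k^1$ for cell $k$. Let $P_F$ be the law of the board when exactly the cells in $F$ follow $\mu_k^1$. Then*

$$H^2(P_{\{1,\dots,K\}},P_\emptyset)\le4\sum_{k=1}^KH^2(P_{\{k\}},P_\emptyset).$$

*Proof.* The probability of a given board is a product of one factor for each cell. For disjoint $F,F'$ it follows that $P_FP_{F'}=P_{F\cup F'}P_\emptyset$ pointwise. Therefore $H^2(P_{F\cup F'},P_\emptyset)=H^2(P_F,P_{F'})$.

Let $F_1,\dots,F_m$ be disjoint, with $m$ even, and put $y_i=\sqrt{P_{F_i}}-\sqrt{P_\emptyset}$. Then

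$$\sum_{i<j}\|y_i-y_j\|^2\le m\sum_i\|y_i\|^2.$$

A random perfect matching contains each pair with probability $1/(m-1)$. We can therefore merge the sets in pairs so that $\sum_iH^2(P_{F_i},P_\emptyset)$ grows by a factor of at most $m/(m-1)$.

Start from the singletons, adding empty sets to make their number a power of two, and merge repeatedly. The total factor is less than $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. □

*Proof of Theorem 5.1.* Stop the scheme if it attempts to write more than $KB$ bits. Under the densities allowed, this changes the answer with probability $o(1)$. The resulting board $W$ has entropy at most $KB+1$ under every law of the data. Denote the shared randomness by $R$.

Consider a level with $M$ boxes. Let $h_Q$ be the copy of $h$ on the box $Q$, obtained by rescaling its argument. For $\xi\in\{-1,1\}^M$, put $h_\xi=\sum_Q\xi_Qh_Q$. For a small constant $c_0$, define

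$$q_\xi=1+\eta h_\xi\quad(0<\eta\le c_0M^{-a}),\qquad f_\zeta=c_0M^{-b}h_\zeta.$$

Then $q_\xi$ is a density in $\mathcal H^s(L)$, and $f_\zeta\in\mathcal H^t(1)$. The score $f_\zeta(z)-\beta$ satisfies (C2)–(C4). With $c_1=c_0\int h^2$,

$$\int f_\zeta q_\xi=c_1\eta M^{-b-1}\langle\xi,\zeta\rangle. \tag{22}$$

For each $n$ we use whichever of the two terms in the relevant threshold in (3) is larger.

*The first term.* Suppose that $B=o(n^{1/(1+2\rho)})$. Take the least level with $M\ge4(B+1)$, and put $\eta=c_0M^{-a}$. Give cell $k$ the density $q_{\xi_k}$, where $\xi_1,\dots,\xi_K$ are independent uniform sign vectors. By independence,

$$\sum_{k,Q}I(\xi_{kQ};W,R)\le KB+1.$$

Hence some $k$ satisfies $\sum_QI(\xi_{kQ};W,R)\le B+1$. Query $S=\{k\}$ and $f_\zeta$, where $\zeta$ is an independent uniform sign vector.

Put $Y=\langle\xi_k,\zeta\rangle/\sqrt M$. By (22), $\beta_S=c_0c_1M^{-\rho-1/2}Y$. Let $\hat Y$ be the answer on the same scale. Averaging over $\zeta$ and applying Pinsker's inequality gives

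$$E\,{\rm Var}(Y\mid W,R,\zeta)=1-\frac1M\sum_QE\{E(\xi_{kQ}\mid W,R)\}^2\ge1-\frac{2(B+1)}M\ge\frac12.$$

Let $[y]$ denote $y$ clipped to $[-2,2]$. We have $|y-[y]|\le y^2/8$ and $EY^4\le3$. Therefore

$$\frac12\le E(Y-[\hat Y])^2\le2E(Y-[Y])^2+2E([Y]-[\hat Y])^2\le\frac3{32}+\frac18+32\,P\Big(|Y-\hat Y|>\frac14\Big).$$

The last probability thus exceeds $1/120$. The same bound holds for some fixed values of $\xi_1,\dots,\xi_K$ and $\zeta$. Since $\sqrt n\,M^{-\rho-1/2}\to\infty$, this gives (8).

In the homogeneous problem, suppose instead that $KB=o(N^{1/(1+2\rho)})$. Use one sign vector for all cells, take the least level with $M\ge4(KB+1)$, and query the full set. The same calculation applies, and now $\sqrt N\,M^{-\rho-1/2}\to\infty$.

*The second term.* Suppose that $b<1/2$ and $B=o(U)$. We construct a homogeneous example, which serves for both parts of the theorem. Since $U\to\infty$, we can choose $\omega\to\infty$ so slowly that

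$$\omega^{2+1/\rho}(B+1)/U\to0.$$

Take the largest level with

$$M\le\min\{(c_0^2N/\omega^2)^{1/(2\rho)},\ n/\log n\},$$

and put $\eta=\omega M^b/\sqrt N$. Then $\eta\le c_0M^{-a}$ and $M\ge c\,\omega^{-1/\rho}\Lambda$.

The *label* of a record is the box that contains it. Under every $q_\xi$, the labels are independent and uniform. We have $n/M\ge\log n$ and $KM\le n^{\gamma+1}$. By Chernoff's bound, with probability $1-o(1)$ no cell has more than $Cn/M$ records in any box. Condition on labels with this property, and on $R$.

First consider the auxiliary model in which the cells have independent uniform sign vectors $\xi_1,\dots,\xi_K$. Order the pairs $e=(k,Q)$, and let $X_e$ be the records of cell $k$ in box $Q$. The pairs $(\xi_e,X_e)$ are independent, and $W$ depends on the signs only through the records. Consequently $\xi_e\to X_e\to(W,X_{<e})$ is a Markov chain, and

$$I(\xi_e;W\mid\xi_{<e})\le I(\xi_e;W,X_{<e}).$$

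Lemma A.3 and the chain rule give

$$\begin{aligned}\sum_kI(\xi_k;W)&\le I(\xi_1,\dots,\xi_K;W)\le\frac{Cn\eta^2}M\sum_eI(X_e;W\mid X_{<e})\\&\le\frac{Cn\eta^2}M(KB+1)\le C\omega^2M^{2b-1}(B+1)\\&\le C\omega^{2+1/\rho}(B+1)/U\to0.\end{aligned} \tag{23}$$

Now fix a sign vector $\xi$. Let $\mu_k^1$ be the conditional law of cell $k$ under $q_\xi$, and let $\mu_k^0$ be the average of this law over all sign vectors. Write $P_F^\xi$ for the laws in Lemma A.4. The law $P_\emptyset$ does not depend on $\xi$, and

$$E_\xi\,{\rm KL}(P_{\{k\}}^\xi\,\|\,P_\emptyset)=I(\xi_k;W).$$

Lemma A.4 and (23) therefore show that

$$E_\xi H^2(P^\xi_{\{1,\dots,K\}},P_\emptyset)\to0,$$

uniformly over the labels and values of $R$ on which we conditioned.

The same holds with $-\xi$ in place of $\xi$. Apply the triangle inequality, and then average over the labels and $R$. It follows that, for some $\xi$, the laws of $(W,R)$ under the common densities $q_\xi$ and $q_{-\xi}$ are at total variation distance $o(1)$.

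Query the full set and $f_\xi$. By (22), the two values of $\beta_S$ are $\pm c_1\omega/\sqrt N$. Under one of the two densities, the answer therefore errs by at least $c_1\omega/\sqrt N$ with probability at least $1/2-o(1)$. This proves (8). □
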